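# Constrained Optimal Control Problems: Time Decomposition, Incentive Coordination, and Equivalence of Sublevel Sets

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Chang, Jin, Luh, and Miao showed that a smooth, unconstrained, strictly convex optimal control problem has the same optimal solutions as its time decomposition with linear incentives. We prove a stronger equivalence under weaker assumptions: at every cost level, the strict sublevel sets of the two problems are homotopy equivalent. Each subproblem must have continuous data, a terminal state affine in its controls, a cost strictly convex and coercive in those controls, and convex control constraints that leave the next subproblem feasible. Smoothness, controllability, and convexity in the state are not needed. For coercive convex problems with linear dynamics, two further results are obtained. With polyhedral constraints, the high-level sublevel sets are connected even if a subproblem can make its successor infeasible, and contractible if the costs are semialgebraic; with convex quadratic constraints they can have exponentially many components. With control constraints only, and nonsmooth cost terms depending on the controls only, an explicit penalty makes the high-level cost a squared norm plus a constant, up to a homeomorphism.**

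## I. Introduction

A control problem with a long horizon can be cut into short subproblems, each of which pays a price for the state it hands to its successor. A high-level problem then selects the prices. Chang, Jin, Luh, and Miao [1] justified this scheme for linear dynamics, smooth strictly convex costs, and no constraints. They proved that the optimal solutions of the two problems correspond, and that every local minimum of the nonconvex high-level problem is global. They left constraints for later work.

According to the account in [1], Bromberg, Chang, and Luh [2] obtained a similar equivalence for nonconvex problems, using quadratic incentives under technical conditions. Tang, Luh, and Chang [3] proved an equivalence for a scheme whose high level chooses both multipliers and initial states. More recent work treats local convergence of overlapping decompositions [4], and compares the local minima of a control problem with those of dynamic programming [5].

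Constraints cause a basic difficulty. A saturated control does not react to its price, so the high-level cost has nonoptimal flat regions (Example 1). The criterion of Levin, Kileel, and Boumal [6] for a parametrization to preserve local minima is openness, which then fails. Results on connected sublevel sets of invex functions [7] do not apply either. For static games, the price response is shown in [8] to be a diffeomorphism over the interior of the constraint set, which leaves out the flat regions.

We therefore compare entire sublevel sets. Under the assumptions of Theorem 1, the decomposition neither creates nor removes a valley in the sense of [9], and it preserves all higher topological features as well. The theorem contains the main theorem of [1] and its statement on local minima. To our knowledge, the sublevel set results and the normal form below are new even for linear-quadratic problems with bounded controls.

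Section II gives the model and Section III the main theorem. Section IV treats constrained convex problems in more detail, and Section V discusses the limits of the results.

## II. Problem Statement

Divide the horizon into $M\ge2$ blocks of $T$ stages. Let $z_j=x_{jT}\in R^n$ be the junction states, and let $v_j$ collect the controls of block $j$. With $z_0$ given, consider

$$(P):\quad \min_v\ J(v)=\sum_{j=1}^M G_j(z_{j-1},v_j)\tag{2.1}$$

subject to

$$z_j=f_j(z_{j-1},v_j)\equiv a_j(z_{j-1})+H_j(z_{j-1})v_j,\qquad v_j\in U_j(z_{j-1}).\tag{2.2}$$

The terminal cost is included in $G_M$, so we put $a_M=0$ and $H_M=0$. The set $U_j(z)$ expresses the state and control constraints of block $j$. The feasible set of $(P)$ is denoted by $S$ and is assumed nonempty. The form (2.2) covers linear dynamics with any $T$, and nonlinear control-affine dynamics with $T=1$.

The following assumption holds throughout. A function is *coercive* if it tends to $+\infty$ with the norm of its argument.

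**(A1)** The functions $a_j,H_j,G_j$ are finite and continuous everywhere. For each $z$, the function $G_j(z,\cdot)$ is strictly convex and coercive, and $U_j(z)$ is closed and convex.

Given prices $p=(p_1,\dots,p_{M-1})\in R^d$, where $d=n(M-1)$, put $p_M=0$ and solve in turn

$$(P-j):\quad \min_{w\in U_j(z_{j-1})}\ G_j(z_{j-1},w)+p_j^\top f_j(z_{j-1},w).\tag{2.3}$$

Each subproblem starts where the previous one ends. Let $\Pi$ be the set of prices for which all $M$ subproblems have solutions. These solutions are unique and form the *response* $\rho(p)\in S$. The high-level problem is

$$(P-H):\quad \min_{p\in\Pi}\ J^H(p)\equiv J(\rho(p)).\tag{2.4}$$

A set-valued map $K$ is *continuous* if, whenever $\theta_k\to\theta$, every cluster point of a sequence $w_k\in K(\theta_k)$ lies in $K(\theta)$, and every point of $K(\theta)$ is the limit of such a sequence. Section III uses the following recourse condition.

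**(A2)** There are sets $Z_0=\{z_0\},Z_1,\dots,Z_{M-1}$ such that each $U_j$, restricted to $Z_{j-1}$, is continuous with nonempty values. For $j<M$, we have $f_j(z,w)\in Z_j$ whenever $z\in Z_{j-1}$ and $w\in U_j(z)$.

Pure control constraints satisfy (A2) with $Z_j=R^n$ for $j\ge1$.

Nonlinear incentives $p_j^\top z_j+\phi_j(z_j)$ with fixed $\phi_j$, such as quadratic ones, also fit the model. Replace $G_j(z,w)$ by $G_j(z,w)+\phi_j(f_j(z,w))-\phi_{j-1}(z)$, with $\phi_0=\phi_M=0$. This leaves $J$ unchanged, and (A1) is then required only of the modified costs.

## III. Linear Incentive Coordination

For $c\in R$, define

$$S_c=\{v\in S: J(v)<c\},\qquad \Pi_c=\{p\in\Pi: J^H(p)<c\}.\tag{3.1}$$

*Theorem 1:* Under (A1) and (A2), $\Pi$ is open, $\rho$ is continuous, and the following hold.

a) For every $c$, the map $\rho:\Pi_c\to S_c$ is a homotopy equivalence. In particular, $(P)$ and $(P-H)$ have the same infimum, and $p\in\Pi$ solves $(P-H)$ if and only if $\rho(p)$ solves $(P)$. If $S$ and $J$ are convex, every nonempty $\Pi_c$ is contractible.

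b) Corresponding path components of $\Pi_c$ and $S_c$ have the same infimal cost. The response to a strict local minimizer of $(P-H)$ is a local minimizer of $(P)$.

c) If all sets $U_j(z)$ are polyhedra, every local (respectively global) minimizer of $(P)$ is the response to a local (respectively global) minimizer of $(P-H)$.

d) Suppose there are no constraints, each $\nabla_wG_j$ exists and is continuous, and each $H_j$ has constant rank. Then $p\in\Pi$ is a local minimizer of $(P-H)$ if and only if $\rho(p)$ is a local minimizer of $(P)$.

*Proof:* Openness and continuity follow by applying Lemma 1 to the subproblems in turn. Parts a)–d) are Lemmas 4–7.

The problem of [1] satisfies all these hypotheses. Parts a) and c) give its main theorem, and d) gives the absence of nonglobal local minima. In general, $\rho$ is not injective, surjective, open, or proper, so we construct a homotopy inverse directly. We begin with a standard stability fact.

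*Lemma 1:* Let $K$ be a continuous set-valued map from a metric space to the nonempty closed convex subsets of a Euclidean space. Let $F(\theta,w)$ be continuous, and strictly convex in $w$. Then the set of $\theta$ for which $F(\theta,\cdot)$ has a minimizer on $K(\theta)$ is open, and the minimizer is continuous there.

*Proof:* Let $w$ be the minimizer at $\theta$, let $\theta_k\to\theta$, and choose $w_k\in K(\theta_k)$ tending to $w$. Fix $\delta>0$. For large $k$,

$$F(\theta_k,y)>F(\theta_k,w_k)\quad\text{for all }y\in K(\theta_k)\text{ with }|y-w_k|=\delta.$$

Otherwise, a subsequence would yield a second minimizer at $\theta$, at distance $\delta$ from $w$. By convexity, the inequality extends to $|y-w_k|\ge\delta$. Hence the minimizer at $\theta_k$ exists and lies within $\delta$ of $w_k$. ∎

The next construction produces prices under which the subproblems approximately track the junction states of a given control. Fix $v\in S$, $q\in R^d$, $\tau\in[0,1]$, and $\epsilon>0$. Put $y_0=z_0$ and $q_M=0$. For $j=1,\dots,M$, with $H_j$ evaluated at $y_{j-1}$, define

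$$b_j=\text{the projection of }v_j\text{ onto }U_j(y_{j-1}),\tag{3.2a}$$

$$e_j=\arg\min_{w\in U_j(y_{j-1})}\Big\{G_j(y_{j-1},w)+q_j^\top H_j(w-b_j)+\frac{|H_j(w-b_j)|^2}{2\epsilon}\Big\},\tag{3.2b}$$

$$d_j=H_j(e_j-b_j),\qquad w_j=(1-\tau)b_j+\tau e_j,\qquad y_j=f_j(y_{j-1},w_j).\tag{3.2c}$$

By (A2), $y_{j-1}\in Z_{j-1}$ at each step. The last two terms in (3.2b) have sum at least $-\epsilon|q_j|^2/2$, so $e_j$ exists by (A1). Write

$$W(v,q,\tau,\epsilon)=(w_j)_{j\le M},\qquad Q(v,q,\epsilon)=(q_j+d_j/\epsilon)_{j<M},\tag{3.3}$$

where $Q$ is computed with $\tau=1$. The formula for $Q$ is the update of the method of multipliers [10], applied once to each block.

*Lemma 2:* The maps $W$ and $Q$ are continuous, $W$ takes values in $S$, and

i) $W(v,q,0,\epsilon)=v$;

ii) $Q(v,q,\epsilon)\in\Pi$, and its response is $W(v,q,1,\epsilon)$;

iii) $Q(\rho(p),p,\epsilon)=p$ for all $p\in\Pi$.

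*Proof:* Continuity follows from Lemma 1, applied to (3.2a) and (3.2b). Feasibility follows from convexity of $U_j(y_{j-1})$. If $\tau=0$, induction gives $b_j=v_j$ and $y_j=z_j$, proving i).

For ii), let $w\in U_j(y_{j-1})$. Compare $e_j$ with $e_j+t(w-e_j)$ in (3.2b), use convexity of $G_j(y_{j-1},\cdot)$, divide by $t$, and let $t\downarrow0$. This gives

$$G_j(y_{j-1},w)-G_j(y_{j-1},e_j)+(q_j+d_j/\epsilon)^\top H_j(w-e_j)\ge0.$$

Thus $e_j$ solves $(P-j)$ from $y_{j-1}$ at the price $q_j+d_j/\epsilon$. Since $w_j=e_j$ when $\tau=1$, ii) follows.

For iii), let $v=\rho(p)$ and $q=p$, and suppose $y_{j-1}=z_{j-1}$. Then $b_j=v_j$. This point minimizes the sum of the first two terms in (3.2b) and makes the third zero. Hence $e_j=v_j$, $d_j=0$, and $y_j=z_j$. ∎

*Lemma 3:* Let $(v^k,q^k)\to(v,q)$ in $S\times R^d$, let $\epsilon_k\to0$, and let $\tau_k\in[0,1]$. Then

$$\limsup_k J\big(W(v^k,q^k,\tau_k,\epsilon_k)\big)\le J(v).\tag{3.4}$$

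*Proof:* Let $z_j$ be the junction states of $v$. We show by induction that $y_j^k\to z_j$. If $y_{j-1}^k\to z_{j-1}$, then $b_j^k\to v_j$ by Lemma 1. Taking $w=b_j^k$ in (3.2b) gives

$$G_j(y^k_{j-1},e^k_j)+(q^k_j)^\top d^k_j+\frac{|d_j^k|^2}{2\epsilon_k}\le G_j(y^k_{j-1},b^k_j).\tag{3.5}$$

The right side converges. The first term on the left is at least the unconstrained minimum of $G_j(y^k_{j-1},\cdot)$, which converges by Lemma 1. Since $q_j^k$ is bounded, (3.5) forces $d_j^k\to0$. Therefore

$$y_j^k=f_j(y^k_{j-1},b_j^k)+\tau_kd_j^k\to z_j,$$

which completes the induction. From (3.5) and convexity in the control,

$$G_j(y^k_{j-1},w^k_j)\le G_j(y^k_{j-1},b^k_j)+\epsilon_k|q_j^k|^2/2.$$

The right side tends to $G_j(z_{j-1},v_j)$. Summing over $j$ proves (3.4). ∎

*Lemma 4:* There is a continuous map $\sigma:S_c\to\Pi_c$ such that $\rho\circ\sigma$ and $\sigma\circ\rho$ are homotopic to the identities of $S_c$ and $\Pi_c$.

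*Proof:* If $S_c$ is empty, so is $\Pi_c$. Otherwise, by Lemma 3, every point of $S_c\times R^d$ has an open neighborhood $O_\alpha$ and a number $\epsilon_\alpha>0$ such that $J(W)<c$ on $O_\alpha\times[0,1]\times(0,\epsilon_\alpha]$.

Take a locally finite partition of unity $\{\chi_\alpha\}$ subordinate to this cover of a metric space, and put $\eta=\sum_\alpha\epsilon_\alpha\chi_\alpha$. This function is continuous and positive. At each point, it is at most some $\epsilon_\alpha$ for which $\chi_\alpha>0$. Consequently,

$$W(v,q,\tau,\eta(v,q))\in S_c\quad\text{for all }v\in S_c,\ q\in R^d,\ \tau\in[0,1].\tag{3.6}$$

Define $\sigma(v)=Q(v,0,\eta(v,0))$. It lies in $\Pi_c$ by (3.6) and Lemma 2 ii). The map

$$(v,\tau)\mapsto W(v,0,\tau,\eta(v,0))$$

is a homotopy in $S_c$ from the identity to $\rho\circ\sigma$. The map

$$(p,s)\mapsto Q\big(\rho(p),\,sp,\,\eta(\rho(p),sp)\big),\qquad s\in[0,1],$$

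takes values in $\Pi_c$, again by (3.6) and Lemma 2 ii). It equals $\sigma\circ\rho$ at $s=0$, and the identity at $s=1$ by Lemma 2 iii). ∎

*Lemma 5:* Part b) of Theorem 1 holds.

*Proof:* By Lemma 4, $\rho$ induces a bijection of path components at every level. Let $\Omega\subset\Pi_c$ correspond to $\Sigma\subset S_c$. Since $\rho(\Omega)\subset\Sigma$, we have $\inf_\Sigma J\le\inf_\Omega J^H$.

Conversely, let $v\in\Sigma$ and $J(v)<c'<c$. Lemma 4 at level $c'$ gives $p\in\Pi_{c'}$ whose response is joined to $v$ in $S_{c'}$. Then $\rho(p)\in\Sigma$, so $p\in\Omega$ and $\inf_\Omega J^H<c'$. The infima are therefore equal.

Now let $p$ be a strict local minimizer. Choose a closed ball in $\Pi$, centered at $p$, on which $p$ is the only minimizer. Choose $c$ strictly between $J^H(p)$ and the minimum over the boundary of the ball. The component $\Omega$ containing $p$ lies inside the ball, so $\rho(p)$ minimizes $J$ on $\Sigma$.

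Finally, $\Sigma$ is a neighborhood of $\rho(p)$ in $S$. Indeed, (3.2) with $\tau=0$ is also defined for infeasible $v$, and is a continuous retraction onto $S$. It carries the segment from $\rho(p)$ to any sufficiently close point of $S$ to a path in $S_c$ with the same endpoints. ∎

*Lemma 6:* Part c) of Theorem 1 holds.

*Proof:* Let $v$ be a local minimizer of $(P)$. Replacing $v_j$ by any $w\in U_j(z_{j-1})$ with $H_jw=H_jv_j$ changes no junction state. Hence $v_j$ is a local, and so global, minimizer of $G_j(z_{j-1},\cdot)$ on this polyhedron.

A solvable program with a finite convex objective and affine constraints has Lagrange multipliers [11, Cor. 28.2.2]. Let $p_j$ be a multiplier of $H_jw=H_jv_j$. Then $v_j$ solves $(P-j)$, so $v=\rho(p)$. Continuity of $\rho$ makes $p$ a local minimizer, and it is global if $v$ is. ∎

*Lemma 7:* Part d) of Theorem 1 holds.

*Proof:* One direction follows from continuity. For the other, let $p$ be a local minimizer, let $v=\rho(p)$, and let $v^k\to v$, with junction states $z^k_j$. Put $H_j^k=H_j(z^k_{j-1})$, and let $w^k_j$ minimize $G_j(z^k_{j-1},\cdot)$ on $v_j^k+\ker H_j^k$. Then $w^k$ has the same junction states as $v^k$, and $J(w^k)\le J(v^k)$.

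These affine sets vary continuously because the rank is constant, and $v_j$ is the minimizer on the limiting set. Lemma 1 gives $w^k\to v$. The vector $\gamma_j^k=\nabla_wG_j(z_{j-1}^k,w_j^k)$ lies in the range of $(H_j^k)^\top$. Using the pseudoinverse, set

$$p_j^k=p_j-\big((H_j^k)^\top\big)^{+}\big[\gamma_j^k+(H_j^k)^\top p_j\big].$$

Then $\gamma_j^k+(H_j^k)^\top p_j^k=0$, so $\rho(p^k)=w^k$. The bracket tends to zero and the pseudoinverses converge, so $p^k\to p$. Thus $J(v^k)\ge J^H(p^k)\ge J(v)$ for large $k$. ∎

Part d) does not survive even a single bounded control.

*Example 1:* Let $M=2$, $z_1=v_1\in[-1,1]$, $G_1=v_1^2/2$, and $G_2=(z_1^2+v_2^2)/2$. Then

$$J^H(p)=\min\{p^2,1\}.$$

Every $p$ with $|p|>1$ is a nonoptimal local minimizer. Still, each nonempty $\Pi_c$ is an interval, as a) requires.

## IV. Constrained Convex Problems

In this section, (A2) is replaced by convexity.

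**(A3)** Each $f_j(z,w)=A_jz+H_jw$ is linear, each $G_j$ is jointly convex, and $J$ is coercive. Each graph $C_j=\{(z,w):w\in U_j(z)\}$ is closed and convex.

Then $S$ is closed and convex. Also, $J$ is strictly convex, as one sees from the first block in which two controls differ. So $(P)$ has a unique solution $v^*$, with cost $J^*$.

The first result allows a subproblem to end in a state from which the next one is infeasible. It needs no strictly feasible point.

*Theorem 2:* Assume (A1) and (A3), and let every $C_j$ be a polyhedron. Then $v^*$ is the response to some price. For every $c\ge J^*$, the set

$$\Lambda_c=\{p\in\Pi:J^H(p)\le c\}$$

is closed and connected. It is contractible if the $G_j$ are semialgebraic, for instance quadratic.

The second result removes the flat regions of Example 1.

*Theorem 3:* Assume (A1) and (A3). Let each $U_j$ be independent of $z$, and let $G_j(z,w)=\ell_j(z,w)+h_j(w)$, where $\ell_j$ is convex and continuously differentiable and $h_j$ is convex. For $p\in\Pi$, define along the response

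$$\Delta_j(p)=\nabla_z\ell_{j+1}(z_j,v_{j+1})+A_{j+1}^\top p_{j+1}-p_j,\qquad 1\le j<M.\tag{4.1}$$

a) The map $\Delta$ is a homeomorphism of $\Pi$ onto an open convex set $D$ containing $0$. The price $p^*=\Delta^{-1}(0)$ has response $v^*$. For every $r\in D$, the function $t\mapsto J^H(\Delta^{-1}(tr))$ is nondecreasing on $[0,1]$.

b) For every $\kappa>0$, there is a homeomorphism $Y:\Pi\to R^d$ such that

$$J^H(p)+\kappa|\Delta(p)|^2=J^*+|Y(p)|^2.\tag{4.2}$$

In particular, $p^*$ is the only local minimizer of the left side.

*Proof:* Both theorems rest on Lemmas 8 and 9. Theorem 2 then follows from Lemmas 10–12, and Theorem 3 from Lemmas 13 and 14.

The equation $\Delta=0$ is the usual matching of costates at the junctions. Describing a system of optimality conditions globally through its perturbations is an idea familiar from Minty [12] and Robinson [13]. The perturbation needed here is

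$$(P_r):\quad\min_{v\in S}\ J(v)-\sum_{j=1}^{M-1}r_j^\top z_j.\tag{4.3}$$

Let $D$ be the set of $r\in R^d$ for which $(P_r)$ has a solution, and call that solution $\nu(r)$.

*Lemma 8:* The set $D$ is open and convex and contains $0$. The map $\nu$ is continuous. For $r\in D$, the function $t\mapsto J(\nu(tr))$ is nondecreasing on $[0,1]$.

*Proof:* Lemma 1 gives openness and continuity. A closed convex function with a unique minimizer has bounded sublevel sets [11, Cor. 8.7.1]. Thus $r\in D$ exactly when the objective in (4.3) is coercive on $S$. This holds at $r=0$ and is preserved by convex combinations.

Let $0\le s<t\le1$, and let $\delta$ be the value of $\sum_jr_j^\top z_j$ at $\nu(tr)$ minus its value at $\nu(sr)$. Optimality of the two controls gives

$$s\delta\le J(\nu(tr))-J(\nu(sr))\le t\delta.$$

Hence $\delta\ge0$, and the middle term is nonnegative. ∎

From now on, replace $C_1$ by $\{z_0\}\times U_1(z_0)$, and put $p_0=r_0=0$. Call $(p,r)$ *matched* if there is $v\in S$ such that, for every $j$, the point $(z_{j-1},v_j)$ minimizes

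$$L_j(z,w)=G_j(z,w)+p_j^\top(A_jz+H_jw)-(p_{j-1}+r_{j-1})^\top z\tag{4.4}$$

over $C_j$.

*Lemma 9:* If $(p,r)$ is matched, then $p\in\Pi$, $r\in D$, and $v=\rho(p)=\nu(r)$. The vectors matched with a fixed $p$, or with a fixed $r$, form a convex set. For each $c$, the matched pairs with $J^H(p)\le c$ form a closed set.

*Proof:* Fixing $z=z_{j-1}$ in (4.4) shows that $v=\rho(p)$. Along any feasible trajectory, $\sum_jL_j$ equals the objective in (4.3), so $v=\nu(r)$.

Thus fixing either member of the pair fixes $v$. The minimizing property is then a family of affine inequalities in the other member, which proves convexity. Along a convergent sequence of matched pairs with cost at most $c$, the controls are bounded, since $J$ is coercive. The same inequalities pass to the limit along a subsequence, which proves closedness. ∎

*Lemma 10:* Under the hypotheses of Theorem 2, every $p\in\Pi$ is matched with some $r$, and every $r\in D$ with some $p$. If the given vector ranges over a bounded set on which its cost, $J^H(p)$ or $J(\nu(r))$, is bounded above, then its partner can be chosen in a bounded set.

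*Proof:* Describe $C_j$ by linear inequalities with coefficient matrix $E_j$. By the Kuhn–Tucker theorem for affine constraints [11, Cor. 28.2.2 and Thm. 28.3], the point $(z_{j-1},v_j)\in C_j$ minimizes $L_j$ if and only if

$$s_j+\begin{bmatrix}A_j^\top p_j-p_{j-1}-r_{j-1}\\ H_j^\top p_j\end{bmatrix}+E_j^\top\mu_j=0\tag{4.5}$$

for some $s_j\in\partial G_j(z_{j-1},v_j)$ and some $\mu_j\ge0$ supported on the active rows.

Given $p\in\Pi$, apply the same theorem to $(P-j)$, written in the variables $(z,w)\in C_j$ with the added constraint $z=z_{j-1}$ when $j\ge2$. The multiplier of this constraint supplies $p_{j-1}+r_{j-1}$ in (4.5). Given $r\in D$, apply it to $(P_r)$ with the junction states as variables. The multipliers of the dynamics supply $p$.

Under the stated bounds, the trajectories are bounded, and hence so are the $s_j$ [11, Thm. 24.7]. Fix the $s_j$, and write the unknown partner as a difference of nonnegative vectors. Then (4.5), taken for all $j$, is a solvable linear system in nonnegative unknowns with bounded right side. By Carathéodory's theorem, it has a solution supported on linearly independent columns. Only finitely many such column sets can occur, so these solutions are uniformly bounded. ∎

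Taking $r=0$ shows that $v^*$ is a response. Lemmas 9 and 10 also show that $\Lambda_c$ is closed: for a convergent sequence in $\Lambda_c$, choose bounded partners and pass to a subsequence.

*Lemma 11:* Under the hypotheses of Theorem 2, let $K\subset\Lambda_c$ be nonempty and compact. There is a closed ball whose intersection $K'$ with $\Lambda_c$ contains $K$ and has the following property: $K$ can be contracted to a point inside every open subset of $R^d$ containing $K'$.

*Proof:* We use Cellina's approximation theorem [14, Sec. 1.12] in the following form. Suppose a set-valued map on a compact subset of $R^d$ has compact graph and nonempty convex values in $R^d$. Then for every $k$ there is a continuous function on that set whose graph lies within $1/k$ of the given graph, and whose values lie in the convex hull of the range.

For $p\in K$, let $\Phi(p)$ be the set of $r$ matched with $p$ that satisfy $|r|\le\beta$. For large $\beta$, Lemmas 9 and 10 show that the theorem applies to $\Phi$.

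Let $B$ be the convex hull of $\Phi(K)\cup\{0\}$. By Lemma 8, it is a compact subset of $D$ on which $J\circ\nu$ is bounded. For $r\in B$, let $\Psi(r)$ be the set of prices $q$ matched with $r$ that satisfy $|q|\le\beta'$. Choose $\beta'\ge\max_K|p|$ large enough for the theorem to apply to $\Psi$, and put $K'=\{q\in\Lambda_c:|q|\le\beta'\}$.

Let $\varphi_k$ and $\psi_k$ be the approximations of $\Phi$ and $\Psi$. Contract $K$ in two stages. First move $p$ along the segment to $\psi_k(\varphi_k(p))$. Then follow $\psi_k(t\varphi_k(p))$ as $t$ decreases from $1$ to $0$. Every point ends at $\psi_k(0)$.

These homotopies are uniformly bounded. It therefore suffices to show that every cluster point of their images, as $k\to\infty$, lies in $K'$. Let $p^k\in K$ and $t_k\in[0,1]$. Along a subsequence,

$$p^k\to p,\quad t_k\to t,\quad\varphi_k(p^k)\to r,\quad\psi_k(t_k\varphi_k(p^k))\to q.$$

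The graphs are closed, so $r\in\Phi(p)$ and $q\in\Psi(tr)$. By Lemmas 8 and 9,

$$J^H(q)=J(\nu(tr))\le J(\nu(r))=J^H(p)\le c.$$

Thus $q\in K'$, which settles the second stage. For the first stage, take $t_k=1$. Both $p$ and $q$ then belong to the convex set $\Psi(r)\subset K'$, and so does the segment between them. ∎

*Lemma 12:* Under the hypotheses of Theorem 2, $\Lambda_c$ is connected for $c\ge J^*$, and contractible if the $G_j$ are semialgebraic.

*Proof:* If $\Lambda_c$ were the union of two disjoint nonempty closed sets, these would have disjoint open neighborhoods in $R^d$. This contradicts Lemma 11 when $K$ consists of one point from each set.

If the $G_j$ are semialgebraic, so is $\Lambda_c$, by the Tarski–Seidenberg theorem. A closed semialgebraic set deformation retracts onto its intersection with a sufficiently large closed ball. A compact semialgebraic set is triangulable, and hence is a retract of an open neighborhood. For these facts, see [15, Ch. 9].

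Let $K$ be such a compact deformation retract of $\Lambda_c$, and take $K'$ from Lemma 11. Contract $K$ inside a neighborhood that retracts onto $K'$, and compose with the retraction. This contracts $K$, and therefore $\Lambda_c$, within $\Lambda_c$. ∎

*Lemma 13:* Part a) of Theorem 3 holds.

*Proof:* Here (A2) holds, so $\Delta$ is continuous. For $j\ge2$ we have $C_j=R^n\times U_j$, and the nonsmooth part of $L_j$ depends only on $w$. Hence $(z_{j-1},v_j)$ minimizes $L_j$ exactly when $v_j$ solves $(P-j)$ and $\nabla_zL_j=0$ there. It follows that $(p,r)$ is matched exactly when $p\in\Pi$ and $r=\Delta(p)$. By Lemma 9, $\Delta(\Pi)\subset D$ and $\rho=\nu\circ\Delta$.

Given $r\in D$, any preimage must therefore satisfy, along the trajectory of $v=\nu(r)$,

$$p_M=0,\qquad p_j=\nabla_z\ell_{j+1}(z_j,v_{j+1})+A_{j+1}^\top p_{j+1}-r_j.\tag{4.6}$$

This recursion determines a unique $p$, which depends continuously on $r$. By the chain rule, the gradient in $v_j$ of $\sum_i\ell_i-\sum_ir_i^\top z_i$ is $\nabla_w\ell_j+H_j^\top p_j$. Optimality in $(P_r)$ thus gives

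$$0\in\nabla_w\ell_j(z_{j-1},v_j)+H_j^\top p_j+\partial h_j(v_j)+N_{U_j}(v_j),$$

where $N_{U_j}$ is the normal cone. This is the optimality condition of $(P-j)$. Hence $\rho(p)=v$ and $\Delta(p)=r$, so $\Delta$ is a homeomorphism onto $D$. The remaining claims follow from $\rho\circ\Delta^{-1}=\nu$ and Lemma 8. ∎

*Lemma 14:* Part b) of Theorem 3 holds.

*Proof:* Put $F(r)=J(\nu(r))-J^*+\kappa|r|^2$. By Lemma 8, $F$ is continuous on $D$, vanishes at $0$, and is strictly increasing along each ray from $0$.

It is also unbounded along the part of each ray lying in $D$. This is clear if the whole ray lies in $D$. Otherwise, that part has an endpoint $\bar r\notin D$. If $F$ stayed bounded as $r\to\bar r$, then $\nu(r)$ would have a cluster point. That point would solve $(P_{\bar r})$, a contradiction.

Thus $r\mapsto F(r)^{1/2}r/|r|$, with $0\mapsto0$, is a continuous bijection from the open set $D$ onto $R^d$. It is a homeomorphism by invariance of domain. Its composition with $\Delta$ is the required $Y$. ∎

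The next example shows that neither (A2) in Theorem 1 nor polyhedrality in Theorem 2 can be dropped.

*Example 2:* Let $n=1$, $z_0=1$, and $M=2k+1$. An odd block has a scalar control $a$, and an even block has controls $(b,w)$. For initial state $z$, the data are as follows; the terminal state of block $M$ is ignored.

| Block | Cost | Constraints | Terminal state |
|---|---|---|---|
| odd | $\frac12(a-1)^2$ | $0\le a\le1,\ z\ge0$ | $a$ |
| even | $\frac12b^2+\frac12(w-1)^2$ | $b\ge0,\ b+w^2\le z$ | $b-z/2$ |

Assumptions (A1) and (A3) hold, and $J$ is a strongly convex quadratic. The choice $(a,b,w)=(3/4,1/2,0)$ throughout satisfies all inequalities strictly.

Consider an odd block and the following even block, with prices $\alpha$ and $\beta$. The response $a$ is the projection of $1-\alpha$ onto $[0,1]$. If $\alpha\ge1$, then $a=b=w=0$, the next block is feasible, and the pair costs $1$.

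If $\alpha<1$, then $a>0$ and $w=\sqrt{a-b}$. The control $b$ minimizes over $[0,a]$ a strictly convex function with derivative

$$b+\beta-\frac12+\frac1{2\sqrt{a-b}}.$$

The next block is feasible exactly when $b\ge a/2$, that is, when

$$\beta\le\frac{1-a}2-\frac1{\sqrt{2a}}.\tag{4.7}$$

This bound tends to $-\infty$ as $\alpha\uparrow1$. Hence $F_0=\{\alpha\ge1\}$ and $F_1=\{\alpha<1\text{ and (4.7) holds}\}$ are disjoint, closed, connected subsets of $R^2$. So $\Pi=(F_0\cup F_1)^k$ has $2^k$ components.

Each pair costs at most $3/2$ and the last block costs $0$. Thus $\Pi_c=\Lambda_c=\Pi$ for $c>3k/2$, although $S_c$ is convex. Moreover, $(P)$ separates over the pairs, and $(a,b,w)=(1,1/2,1/2)$ is feasible with cost $1/4$. On each of the $2^k-1$ components having a factor $F_0$, we therefore have $J^H\ge J^*+3/4$.

## V. Discussion

Under (A1) and (A2), linear incentives reproduce the homotopy type of every strict sublevel set of the original problem. For convex problems satisfying (A3), polyhedral constraints give connected sublevel sets without any recourse condition, while general convex constraints need not. In the setting of Theorem 3, a penalty of any positive weight removes all nonoptimal local minima. It leaves the subproblems unchanged, and each of its terms uses only the response of one block and the two adjacent prices.

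Convexity in the controls of a block cannot simply be omitted. Take $z_1=v_1$, $G_1=(v_1^2-1)^2$, and $G_2=10z_1^2+v_2^2$. Every response to a linear incentive has $|v_1|\ge1$ and total cost at least $10$, whereas $J(0)=1$. Adding the fixed incentive $3z_1^2$ restores (A1), and with it Theorem 1.

These results concern the structure of the high-level problem. They do not establish convergence of the parallel prediction algorithm of [1]. We also leave open whether the contractibility in Theorem 2 holds without semialgebraic costs.
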